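# THE PRICE OF AN UNKNOWN DESIGN IN WARPED BASES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warped bases methods write a regression function as $f=h\circ G$, where $G$ is the distribution function of the design, and put all structural assumptions on $h$. We determine what is lost when $G$ is unknown and one observes $N$ design points, $n$ of them labelled. The answer is an explicit functional $\pi_{n,N}(h)$. Every estimator that uses $G$ can be replaced, at the cost of a small proportion of additional labels, by a rank estimator whose quadratic risk is larger by at most a multiple of $\pi_{n,N}(h)$. This holds for all bounded $h$ and all continuous $G$ at once. Conversely, for every $h$, this term is unavoidable up to a factor $\ln n$ and a parametric remainder, even if $h$ is revealed. The minimax problem over an arbitrary class therefore splits into two simpler ones, and the logarithm in this splitting is necessary. For smoothness $\alpha\le1$, the price has exact order $(nN)^{-\alpha/(\alpha+1)}+1/n$. It is negligible on Besov balls, however small the smoothness. On sparse Fourier classes it changes the minimax rate, which we find for all $n$ and $N$.

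**Keywords:** Nonparametric regression. Oracle inequality. Ranks. Unlabelled data. Warped bases.

**AMS Subject Classification:** 62G08, 62C20, 62B10.

## 1. Introduction

### 1.1. Statistical framework

Let $2\le n\le N$. We observe independent real variables $X_1,\dots,X_N$ with a continuous distribution function $G$, and responses $Y_1,\dots,Y_n$ at the first $n$ of them. Ordinary regression is the case $N=n$. The regression function is written
$$f=h\circ G,\qquad h:[0,1]\to[-M,M],$$
where the units are chosen so that $M\le1$. We call the measurable function $h$ the *profile*. Given the design, the $Y_i$ are independent with laws $Q_{f(X_i)}$. The kernel $(Q_a)_{|a|\le M}$ satisfies:

- [$\mathcal Q_1$] $Q_a$ has mean $a$ and second moment at most $B^2$.
- [$\mathcal Q_2$] $\mathrm{KL}(Q_a,Q_b)\le\kappa(a-b)^2$, where KL is the Kullback–Leibler divergence.

We write $q_a$ for the density of $Q_a$ with respect to a $\sigma$-finite measure $\nu$. The assumptions cover additive Gaussian, Laplace and finite-variance Student noise, and also labels in $\{-1,1\}$ if $M<1$. Any centred additive noise with finite variance is covered once an independent $\mathcal N(0,\tau^2)$ variable is added to each response, since [$\mathcal Q_2$] then holds with $\kappa=1/(2\tau^2)$.

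Put $U_i=G(X_i)$ and $\|v\|_G^2=\int v^2dG$, and let $\|\cdot\|$ be the norm of $L^2([0,1])$. A *known-design estimator with $m$ labels* is an estimator $\hat h$ built from $(U_i,Y_i)_{i\le m}$. For a class $\mathcal H$ of profiles, we compare
$$\mathcal R^0_m(\mathcal H)=\inf_{\hat h}\sup_{h\in\mathcal H}\mathbb E\|\hat h-h\|^2
\quad\text{and}\quad
\mathcal R_{n,N}(\mathcal H)=\inf_{\hat f}\sup_{h\in\mathcal H}\sup_G\mathbb E\|\hat f-h\circ G\|_G^2,$$
where $\hat f$ depends only on the observations. Taking $G$ uniform and averaging over the unlabelled points shows that $\mathcal R_n^0\le\mathcal R_{n,N}$.

The letters $c,C$ denote positive constants that depend only on $B,\kappa,M$ and on the fixed parameters of the class or basis under discussion. The sign $\asymp$ means equality up to such constants.

### 1.2. Motivation

Smoothing on the quantile scale is an old idea, see Stute (1984) [17]. Kerkyacharian and Picard (2004) [12] turned it into a general method by expanding $f$ in a warped basis $(\varphi_j\circ G)$. It was developed further by Pham Ngoc (2009) [15] and Kulik and Raimondo (2009) [13], and extended to several covariates by Chagny, Laloë and Servien (2019) [5].

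The theory is simple when $G$ is known. Otherwise the empirical distribution function is substituted for $G$, and the resulting error is bounded separately for each procedure. In [12] this requires Hölder smoothness $1/2$.

The contrast is especially clear in Chagny (2013) [4], our starting point. For known $G$, she proves oracle inequalities for penalization and for the Goldenshluger–Lepski rule, with general bases, bounded $h$ and dimensions up to $n$. For unknown $G$, she needs the trigonometric basis, a periodic $C^1$ profile, dimensions $O(n^{1/3}/\ln n)$, and $n$ additional unlabelled points.

Which of these restrictions belong to the problem, and which to the method? The question is also one of semi-supervised learning. The benefit of unlabelled data has been studied for cluster and density-sensitive classes by Singh, Nowak and Zhu (2008) [16] and Azizyan, Singh and Wasserman (2013) [1]. Göpfert *et al.* (2019) [7] argue that it should be measured by minimax rates on a fixed class, with a finite unlabelled sample. We know of no earlier result on the cost of an unknown $G$ that applies to every procedure and is matched by a lower bound at every profile.

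### 1.3. Estimation strategy

We do not substitute an estimate for $G$. The ranks of the $U_i$ are observed, and their order statistics have a known law. We treat the order statistics as latent variables, about which the responses also carry information.

Suppose that the ends of an interval $A\subset[0,1]$ have been located on the rank scale. The ranks then locate the points inside $A$ to within
$$s_A=\sqrt{|A|/N}.$$
Each location to be learned costs about $1/n$. This suggests partitioning $[0,1]$, paying $1/n$ per interval, and adding the squared variation of $h$ at scale $s_A$ near each interval $A$. The cheapest partition defines $\pi_{n,N}(h)$. We prove that this amount is enough for any procedure (Theorem 4) and nearly necessary for any profile (Theorem 1).

Several tools are borrowed.

- Bounding risks by the chain rule for information follows Yang and Barron [21] and Xu and Raginsky [20]. See [11] for its combination with quantization, and [8] for the loss caused by transforming covariates.
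- The passage from Bayes risks to a single estimator is the classical separation argument of Wald and Le Cam [14]; see also [9].
- The counting of intervals in adaptive partitions follows Birman and Solomyak [2].
- The treatment of the rank likelihood in Proposition 8 is in the spirit of Hoff, Niu and Wellner [10].

### 1.4. Organization of the paper

Section 2 treats the case where $h$ is known and only $G$ is not. Section 3 shows that the general problem reduces to this case and to the known-design case. Section 4 contains applications, and Section 5 the proofs.

## 2. Case of a known profile

If both $h$ and $G$ are known, there is nothing to estimate. So the quantity
$$r_{n,N}(h)=\mathcal R_{n,N}(\{h\})$$
is a risk due to the unknown design alone.

### 2.1. The price functional

For an interval $A\subset[0,1]$, let $\lambda A$ be the interval with the same centre and length $\lambda|A|$, and let $A^*=3A\cap[0,1]$. Define
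$$e_A(h)=\frac1{s_A}\iint_{u,v\in A^*,\ |u-v|\le s_A}\big(h(u)-h(v)\big)^2du\,dv,$$
$$\pi_{n,N}(h)=\min_{\mathcal A}\sum_{A\in\mathcal A}\Big(e_A(h)+\frac1n\Big).\tag{1}$$
The minimum is over the partitions of $[0,1]$ into dyadic intervals of length at least $1/n$.

### 2.2. Estimator and main result

A *rank estimator* has the form $\hat f(x)=\phi(R,Y_1,\dots,Y_n)$, where $R=(R_1,\dots,R_{N+1})$ is the vector of ranks of $(X_1,\dots,X_N,x)$. Its risk does not depend on $G$.

Let $\mu$ be the law of the order statistics $o_1<\dots<o_{N+1}$ of $N+1$ independent uniform variables. Set
$$\tilde f(x)=\frac1{n+1}\sum_{k=0}^n\frac{\int h(o_{R_{N+1}})\prod_{i\le k}q_{h(o_{R_i})}(Y_i)\,\mu(do)}{\int\prod_{i\le k}q_{h(o_{R_i})}(Y_i)\,\mu(do)}.\tag{2}$$

**Theorem 1.** *For every profile $h$,*
$$r_{n,N}(h)\le C\,\pi_{n,N}(h)\qquad\text{and}\qquad\pi_{n,N}(h)\le C\ln(n)\Big(r_{n,N}(h)+\frac1n\Big).$$
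*The first bound is achieved by the estimator (2). The second remains true if $G$ is known to have a density on $[0,1]$ with values in $[1/2,3/2]$.*

No regularity of $h$ is assumed, and no supremum over a class of profiles is taken.

### 2.3. Order of the price

In the following cases the logarithm disappears. Let $\omega(h,s)^2=\sup_{0\le t\le s}\int_0^{1-t}(h(u+t)-h(u))^2du$.

**Proposition 2.** *For each class $\mathcal H$ below,*
$$\sup_{h\in\mathcal H}\pi_{n,N}(h)\ \asymp\ \frac1n+\sup_{h\in\mathcal H}r_{n,N}(h)\ \asymp\ \frac1n+\rho.$$

*(a) For the single profile $a\cos(2\pi ku)$, $\rho=\min(a^2,\,ak/\sqrt{nN})$. The constants are uniform in $a\in(0,M]$ and in the integer $k\ge1$.*

*(b) For the profiles with $\omega(h,s)\le Ls^\alpha$ for all $s$, where $0<\alpha\le1$, $\rho=(nN)^{-\alpha/(\alpha+1)}$.*

*(c) For the profiles with total variation at most $L$, $\rho=n^{-3/5}N^{-1/5}$.*

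By (a), a warped cosine of fixed amplitude can be estimated consistently if and only if $k=o(\sqrt{nN})$. Yet the error of the empirical distribution function exceeds one period as soon as $k\gg\sqrt N$. Between these two thresholds, the responses are what locates the design.

## 3. Case of an unknown profile

### 3.1. An explicit estimator

Let $(t_j)$ be a countable family of profiles, with positive weights $w_j$ summing to one. In the numerator and in the denominator of (2), replace $h$ by $t_j$, multiply by $w_j$ and sum over $j$. Call the result $\tilde f_w$.

**Proposition 3.** *For all $h$ and $G$,*
$$\mathbb E\|\tilde f_w-f\|_G^2\le4B^2\inf_j\Big\{\kappa\|h-t_j\|^2+\frac{\ln(1/w_j)}{n+1}\Big\}+C\pi_{n,N}(h).$$

### 3.2. Main results

The same price suffices for an arbitrary procedure, with leading constant one.

**Theorem 4.** *Let $0\le m\le n$, and let $\hat h$ be any known-design estimator with $m$ labels. There is a rank estimator $\hat f$ such that, for every profile $h$ and every continuous $G$,*
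$$\mathbb E\|\hat f-h\circ G\|_G^2\le\mathbb E\|\hat h-h\|^2+C\,\frac{n}{n-m+1}\,\pi_{n,N}(h).\tag{3}$$
*Given $B$ and $\nu$, the same $\hat f$ works for all kernels $(Q_a)$ dominated by $\nu$ that satisfy [$\mathcal Q_1$] and [$\mathcal Q_2$].*

Three remarks are in order.

- With $m=\lceil(1-\varepsilon)n\rceil$, the remainder is at most $C\varepsilon^{-1}\pi_{n,N}(h)$. The whole risk function of $\hat h$ is transferred, and with it any oracle inequality or adaptivity property.
- Taking for $\hat h$ a fixed function $h_0$ shows that any remainder valid in (3) is at least $r_{n,N}(h_0)$ at $h_0$. So, for fixed $\varepsilon$, Theorem 1 shows that the remainder is nearly optimal at every profile.
- The estimator $\hat f$ comes from a separation argument. We claim no fast algorithm for it, nor for $\tilde f_w$.

Theorems 1 and 4 immediately give the following splitting.

**Corollary 1.** *For every class $\mathcal H$ of profiles and every $m\le n$, with $r=\sup_{h\in\mathcal H}r_{n,N}(h)$,*
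$$\max\{\mathcal R_n^0(\mathcal H),\,r\}\le\mathcal R_{n,N}(\mathcal H)\le\mathcal R^0_m(\mathcal H)+C\,\frac{n\ln n}{n-m+1}\Big(r+\frac1n\Big).$$

Not knowing either of $h$ and $G$ thus costs little more than the sum of the two separate costs. The logarithm cannot be replaced by anything of smaller order.

**Proposition 5.** *Let $Q_a=\mathcal N(a,1)$ and $M=1$. For all large $n$ there is a finite class $\mathcal H_n$ such that*
$$\mathcal R^0_{\lceil n/2\rceil}(\mathcal H_n)+\sup_{h\in\mathcal H_n}r_{n,n}(h)\le\frac Cn\qquad\text{and}\qquad\mathcal R_{n,n}(\mathcal H_n)\ge\frac{c\ln n}{n}.$$

## 4. Applications

### 4.1. Besov balls

**Corollary 2.** *Take $N=n$ and $m=n-\lceil n/\ln n\rceil$ in Theorem 4. Let $1\le p,q\le\infty$ and $\alpha>(1/p-1/2)_+$. Uniformly over $G$ and over the profiles in any ball of $B^\alpha_{p,q}$,*
$$\mathbb E\|\hat f-f\|_G^2\le\mathbb E\|\hat h-h\|^2+o\big(n^{-2\alpha/(2\alpha+1)}\big).$$

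Since $m/n\to1$, even exact asymptotic constants carry over to the unknown design, simultaneously on all these balls. No unlabelled point is needed, and there is no threshold at $\alpha=1/2$ or $\alpha=1$.

### 4.2. Oracle inequalities

Let $(\varphi_j)_{j\ge1}$ be the trigonometric basis, and let $h_D$ be the projection of $h$ on its first $D$ elements. Let $(\psi_\lambda)$ be an orthonormal basis of $L^2([0,1])$ made of compactly supported Lipschitz wavelets, periodized or boundary-corrected.

**Proposition 6.** *For every profile $h$,*
$$\pi_{n,N}(h)\le C\min_{1\le D\le n}\Big\{\|h-h_D\|^2+\frac Dn\Big\},$$
$$\pi_{n,N}(h)\le C\ln(n)\Big\{\frac1n+\sum_\lambda\min\Big(\langle h,\psi_\lambda\rangle^2,\frac1n\Big)\Big\}.$$

The first right-hand side is the oracle bound of [4]. The second is the thresholding bound of Donoho and Johnstone [6]. By Theorem 4, known-design risk bounds of either form remain attainable with unknown $G$, up to constants and with no smoothness condition.

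The second statement fails in the trigonometric basis. For $h=M\cos(2\pi k\,\cdot)$, the thresholding bound is of order $\ln(n)/n$. By Proposition 2(a), the best possible risk is of order one when $k\ge\sqrt{nN}$.

### 4.3. Sparse Fourier classes

For $0<\alpha\le1$ and $0<L\le M/\sqrt2$, consider the weighted Wiener class
$$\mathcal W_\alpha=\Big\{\sum_ja_j\varphi_j:\ \sum_jj^\alpha|a_j|\le L\Big\}.$$

**Theorem 7.** *For all $2\le n\le N$,*
$$\mathcal R_n^0(\mathcal W_\alpha)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}},\qquad\mathcal R_{n,N}(\mathcal W_\alpha)\asymp n^{-\frac{2\alpha+1}{2\alpha+2}}+(nN)^{-\frac{\alpha}{\alpha+1}}.$$

Here the threshold $\alpha=1/2$ belongs to the problem. For $\alpha\ge1/2$, the unknown design does not affect the rate. For $\alpha<1/2$ and $N=n$, the rate deteriorates to $n^{-2\alpha/(\alpha+1)}$. The known-design rate is then recovered if and only if $N$ is at least of order $n^{1/(2\alpha)}$.

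### 4.4. Several covariates

Let $X_i\in\mathbb R^d$ have unknown continuous margins $G_1,\dots,G_d$, and let $f(x)=h(G_1(x_1),\dots,G_d(x_d))$, as in [5]. Ranks are taken coordinatewise, and the risk is integrated under the design law.

**Proposition 8.** *For every estimator that uses the margins, the $N$ design points and $m\le n$ labels, there is a rank estimator with the following property. Suppose that $h$ is $\alpha$-Hölder with constant $L$, where $0<\alpha\le1$. Suppose also that the unknown copula has a density $g$ with $\|\ln g\|_{C^2([0,1]^d)}\le\Lambda$. Then the risk of the rank estimator exceeds that of the given one by at most*
$$C\,\frac n{n-m+1}\Big((nN)^{-\alpha/(\alpha+1)}+\frac1n\Big),$$
*where $C$ also depends on $d,\alpha,L,\Lambda$.*

The exponent does not depend on $d$. It cannot be improved, as Proposition 2(a) shows for independent coordinates and a cosine in the first of them.

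## 5. Proofs of the main results

We add an independent test point $X_{N+1}$, and an unobserved response $Y_{n+1}$ at $X_{n+1}$. Write $U=(U_1,\dots,U_{N+1})$ and $Y^k=(Y_1,\dots,Y_k)$. Let $R$ and $O$ be the ranks and the order statistics of $U$, so that $U$ and $(O,R)$ determine each other almost surely. The risk of a rank estimator is $\mathbb E(\phi(R,Y^n)-h(U_{N+1}))^2$. Entropy and mutual information are denoted by $H$ and $I$.

If two laws $P,P'$ on $\mathbb R$ have second moments at most $B^2$, the Cauchy–Schwarz inequality gives
$$\Big(\int y\,d(P-P')\Big)^2\le\int y^2\big(\sqrt{dP}+\sqrt{dP'}\big)^2\int\big(\sqrt{dP}-\sqrt{dP'}\big)^2\le4B^2\,\mathrm{KL}(P,P').\tag{4}$$

### 5.1. A key result

In this subsection we allow $U_i\in[0,1]^d$. Ranks and order statistics are coordinatewise, and $\mu$ is the law of $O$ when the coordinates are independent. Let $\mathcal P$ be the set of all triples $P$ made of a copula, a profile, and a kernel dominated by $\nu$ that satisfies [$\mathcal Q_1$]. Define
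$$J(P)=\mathbb E\,\mathrm{KL}\big(\mathcal L(O|R,Y^{n+1}),\mu\big)=\mathbb E\,\mathrm{KL}\big(\mathcal L(O|R),\mu\big)+I(O;Y^{n+1}|R).\tag{5}$$
For $d=1$, $O$ and $R$ are independent, so the first term on the right vanishes.

**Proposition 9.** *For every measurable function $\delta$ of $(U,Y^m)$, there is a function $\phi$ such that, for all $P\in\mathcal P$,*
$$\mathbb E_P\big(\phi(R,Y^n)-h(U_{N+1})\big)^2\le\mathbb E_P\big(\delta-h(U_{N+1})\big)^2+\frac{4B^2J(P)}{n-m+1}.\tag{6}$$

**Proof.** *Step 1: finite priors.* Draw $P$ from a finitely supported prior. In this step, expectations and informations refer to the resulting joint law. For $0\le k\le n$, put
$$b_k=\mathbb E\operatorname{Var}\big(h(U_{N+1})\,|\,R,Y^k\big),\qquad b_k^0=\mathbb E\operatorname{Var}\big(h(U_{N+1})\,|\,U,Y^k\big).$$
Both sequences are nonincreasing. Exchanging the indices $k+1$ and $N+1$ preserves the law of $(P,U,Y^k)$ and both conditioning $\sigma$-fields. We may therefore replace $U_{N+1}$ by $U_{k+1}$ in $b_k$ and $b_k^0$.

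Since $\mathbb E[Y_{k+1}|P,U,Y^k]=h(U_{k+1})$, Pythagoras' theorem and (4) give
$$b_k-b_k^0=\mathbb E\big(\mathbb E[Y_{k+1}|U,Y^k]-\mathbb E[Y_{k+1}|R,Y^k]\big)^2\le4B^2I(O;Y_{k+1}|R,Y^k).$$
For $m\le k\le n$ we have $b_n-b_m^0\le b_k-b_k^0$. Summing over these $k$ and using the chain rule,
$$(n-m+1)(b_n-b_m^0)\le4B^2I(O;Y^{n+1}|R).$$
Moreover,
$$I(O;Y^{n+1}|R)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(O|R,Y^{n+1}),\mu\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(O|R,Y^{n+1},P),\mu\big)=\mathbb EJ(P).$$
The first inequality is the identity in (5), applied to the mixture, and the second is convexity. Finally, $b_m^0\le\mathbb E(\delta-h(U_{N+1}))^2$. Hence the posterior mean $\phi=\mathbb E[h(U_{N+1})|R,Y^n]$ satisfies the prior average of (6).

*Step 2: a single estimator.* We may assume that $\nu$ is a probability. Let $\Phi$ be the set of functions with $|\phi|\le1$ in $L^2(\text{counting measure}\otimes\nu^{\otimes n})$. It is convex and weakly compact.

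The left side $\ell_P(\phi)$ of (6) is convex in $\phi$. It is norm continuous on $\Phi$ by dominated convergence, and hence weakly lower semicontinuous. Let $t_P$ be the right side of (6). By compactness, it is enough to solve finitely many inequalities $\ell_{P_j}(\phi)\le t_{P_j}$, with all $t_{P_j}$ finite.

The set of vectors that dominate $(\ell_{P_j}(\phi))_j$ for some $\phi\in\Phi$ is closed and convex. If it did not contain $(t_{P_j})_j$, separation would give a probability vector $w$ with
$$\inf_{\phi\in\Phi}\sum_jw_j\ell_{P_j}(\phi)>\sum_jw_jt_{P_j}.$$
This contradicts Step 1. □

**Lemma 10.** *Let $S$ be a discrete function of $O$. Let $Z_1,\dots,Z_{n+1}$ be random points of $[0,1]^d$ whose conditional laws given $U$ depend only on $(S,R)$. Under [$\mathcal Q_2$],*
$$I(O;Y^{n+1}|R)\le H(S)+\kappa\sum_{i\le n+1}\mathbb E\big(h(U_i)-h(Z_i)\big)^2.$$

**Proof.** The left side is at most $H(S)+I(O;Y^{n+1}|R,S)$. The last term is the minimum of $\mathbb E\,\mathrm{KL}(\otimes_iQ_{h(U_i)},\Gamma)$ over the laws $\Gamma$ that depend only on $(R,S)$. Take $\Gamma=\otimes_i\mathbb E[Q_{h(Z_i)}|R,S]$, and use the convexity of KL and [$\mathcal Q_2$]. □

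### 5.2. A short description of the order statistics

From now on $d=1$, except in Section 5.8.

**Lemma 11.** *Let $\mathcal A$ be a partition of $[0,1]$ into $K$ dyadic intervals of length at least $1/N$. There are a discrete function $S$ of $O$ with $H(S)\le CK$, and a point $Z$ drawn from a law depending only on $(S,R_1)$, with the following properties. For each $A\in\mathcal A$, the density $q$ of $(U_1,Z)$ satisfies*
$$q(u,z)\le\frac C{s_A}\Big(1+\frac{|u-z|}{s_A}\Big)^{-4}\qquad(z\in A,\ |u-z|\le|A|),\tag{7}$$
*and*
$$\mathbb P\big(Z\in A,\ |U_1-Z|>|A|\big)\le C/N.\tag{8}$$

**Proof.** Write $A_k=[a_{k-1},a_k]$ with $0=a_0<\dots<a_K=1$. Put $\ell_k=Ns_{A_k}=\sqrt{N|A_k|}\ge1$ and $N'=N+1$. Let
$$F(a)=\#\{i\le N':U_i\le a\},\qquad\Delta(a,b)=F(b)-F(a)-N'(b-a).$$

*The statistic.* For $0<k<K$, put $p_k=\min(\ell_k,\ell_{k+1})$ and $S_k=p_k\lfloor F(a_k)/p_k\rfloor$. Put $S_0=0$, $S_K=N'$ and $S=(S_k)_k$. The rounding errors $F(a_{k-1})-S_{k-1}$ and $F(a_k)-S_k$ both lie in $[0,\ell_k)$. Therefore
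$$\big|S_k-S_{k-1}-N'|A_k|\big|\le\ell_k+|\Delta(a_{k-1},a_k)|.\tag{9}$$

*Its entropy.* The statistic $S$ is a function of the integers
$$T_k=S_k/p_k-\big\lfloor(S_{k-1}+N'|A_k|)/p_k\big\rfloor,\qquad0<k<K.$$
Since $\mathbb E|\Delta(a_{k-1},a_k)|\le\sqrt2\,\ell_k$, inequality (9) gives $\mathbb E|T_k|\le4\ell_k/p_k$. An integer variable with $\mathbb E|T|\le b$ has entropy at most $1+\ln(1+2b)$, by comparison with the law proportional to $e^{-|j|/b}$. So, if $|A_k|=2^{-d_k}$,
$$H(S)\le CK+\sum_k\ln(\ell_k/p_k)\le CK+\sum_k|d_k-d_{k+1}|.$$
A walk around the binary tree of the partition visits the leaves from left to right, and uses each of the $2(K-1)$ edges twice. The last sum is therefore at most $4K$.

*The reconstruction.* Let $k\ge1$ be the least index with $R_1\le S_k$, so that $S_{k-1}<R_1\le S_k$. Put
$$\tilde u=a_{k-1}+(R_1-S_{k-1})/N'.$$
Draw $Z$ uniformly from the leftmost closed subinterval of $A_k$ that has length $s_{A_k}$ and contains $\min(\tilde u,a_k)$.

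Now fix an interval $A=[a,a']$ of the partition, and write $s=s_A$ and $\ell=Ns$. Suppose that $A$ is the selected interval. The identity $R_1=F(U_1)$ and inequality (9) give
$$N'|\tilde u-U_1|\le\ell+|\Delta(a,U_1)|,\qquad N'(\tilde u-a')\le\ell+|\Delta(a,a')|.$$
Hence
$$N|Z-U_1|\le W:=3\ell+|\Delta(a,U_1)|+|\Delta(a,a')|.$$
For $z\in A$, it follows that
$$q(u,z)\le s^{-1}\,\mathbb P\big(W\ge N|u-z|\ \big|\ U_1=u\big).$$

Given $U_1=u$, the variable $\Delta(a,b)$ is, up to sign and to an error of at most one, a centred binomial variable with parameters $N$ and $|b-a|$. A binomial variable with mean $\lambda$ has fourth central moment at most $\lambda+3\lambda^2$. Since $N|u-a|\le\ell^2+N|u-z|$, we obtain
$$\mathbb E[W^4\,|\,U_1=u]\le C\big(\ell^4+N^2|u-z|^2\big).$$
If $|u-z|\le|A|$, the right side is at most $C\ell^4$, and Markov's inequality gives (7). If $|u-z|>|A|$, Markov's inequality gives $q(u,z)\le Cs^{-1}(N|u-z|)^{-2}$. The integral of this bound over $\{z\in A,\ |u-z|>|A|\}$ is at most $C/(sN^2)\le C/N$, which is (8). □

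### 5.3. Proofs of Theorem 4 and Proposition 3

Put
$$D_A(t)=\int_{u,\,u+t\in A^*}\big(h(u+t)-h(u)\big)^2du,\qquad\text{so that}\qquad e_A(h)=\frac2{s_A}\int_0^{s_A}D_A(t)\,dt.$$
The triangle inequality gives $D_A(2t)\le4D_A(t)$, and hence $\int_0^{2^js}D_A\le8^j\int_0^sD_A$. Splitting the integral below at the points $2^js_A$, we deduce from (7) and (8) that
$$\mathbb E\big[(h(U_1)-h(Z))^2\mathbf 1_{Z\in A}\big]\le\frac C{s_A}\int_0^\infty\frac{D_A(t)}{(1+t/s_A)^4}\,dt+\frac CN\le Ce_A(h)+\frac CN.$$

Apply Lemma 11 to an optimal partition in (1), and draw each $Z_i$ from $(S,R_i)$ by the same rule. By exchangeability, the pairs $(U_i,Z_i)$ all have the same law. Lemma 10 and $n\le N$ yield
$$J(P)\le Cn\,\pi_{n,N}(h).\tag{10}$$
Theorem 4 follows from Proposition 9 with $\delta=\hat h(U_{N+1})$. □

For Proposition 3, let $P_t^U$ and $P_t^R$ be the laws of $Y^{n+1}$ given $U$ and given $R$, when the profile is $t$. Let $\bar P^R=\sum_jw_jP_{t_j}^R$. After exchanging the indices $k+1$ and $N+1$, the $k$-th ratio in $\tilde f_w$ becomes the mean of $Y_{k+1}$ given $Y^k$ under $\bar P^R$. By convexity, (4) and the chain rule,
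$$\mathbb E\|\tilde f_w-f\|_G^2\le\frac{4B^2}{n+1}\,\mathbb E\,\mathrm{KL}(P_h^U,\bar P^R)=\frac{4B^2}{n+1}\Big(J(P)+\mathbb E\,\mathrm{KL}(P_h^R,\bar P^R)\Big).$$
Since $\bar P^R\ge w_jP^R_{t_j}$, data processing gives
$$\mathbb E\,\mathrm{KL}(P_h^R,\bar P^R)\le\ln(1/w_j)+\mathbb E\,\mathrm{KL}(P_h^U,P_{t_j}^U)\le\ln(1/w_j)+(n+1)\kappa\|h-t_j\|^2.$$
We conclude with (10). □

### 5.4. Proof of Theorem 1

The first inequality is Proposition 3 for the family $\{h\}$.

For the second we use Assouad's lemma (see [19], Chapter 2) in the following form. Let $f_\theta=f_0+\sum_k\theta_kv_k$ for $\theta\in\{0,1\}^K$, with orthogonal $v_k\in L^2([0,1])$. Suppose that changing one coordinate of $\theta$ changes the law of the data by a KL divergence of at most $\gamma$. Then every estimator satisfies
$$\max_\theta\mathbb E_\theta\|\hat f-f_\theta\|^2\ge\frac{e^{-\gamma}}8\sum_k\|v_k\|^2.\tag{11}$$
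Indeed, for two neighbours in direction $k$, the squared errors along $v_k$ sum to at least $\|v_k\|^2/2$, and $\int\min(dP,dP')\ge e^{-\gamma}/2$.

**Lemma 12.** *Let $A_1,\dots,A_K$ be intervals of length at least $1/N$, such that the $5A_k$ lie in $[0,1]$ and have disjoint interiors. Then*
$$r_{n,N}(h)\ge c\sum_k\min\big(e_{A_k}(h),1/n\big),$$
*even if $G$ is restricted to densities on $[0,1]$ with values in $[1/2,3/2]$.*

**Proof.** Put $s_k=s_{A_k}\le|A_k|$ and $\eta_k=\min(e_{A_k}(h),1/n)/8$. Let $\chi_k$ equal one on $3A_k$, vanish outside $5A_k$, and be linear in between. For $0\le t\le s_k/2$, the map $\mathrm{id}+t\chi_k$ sends $5A_k$ onto itself, with slopes in $[1/2,3/2]$.

The function
$$t\mapsto\|h\circ(\mathrm{id}+t\chi_k)-h\|^2$$
is continuous on $[0,s_k/2]$, as one sees by approximating $h$ in $L^2$ by continuous functions. It vanishes at zero and is at least $D_{A_k}(t)$. Some $t\le s_k$ has $D_{A_k}(t)\ge e_{A_k}(h)/2$, and then $D_{A_k}(t/2)\ge\eta_k$. So there is $t_k\le s_k/2$ such that $v_k=h\circ(\mathrm{id}+t_k\chi_k)-h$ satisfies $\|v_k\|^2=\eta_k$.

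Let $G_\theta=\mathrm{id}+\sum_k\theta_kt_k\chi_k$. Then $h\circ G_\theta=h+\sum_k\theta_kv_k$, and the $v_k$ have disjoint supports. Bound the KL divergence between design densities by the $\chi^2$ divergence. Changing $\theta_k$ then changes the law of the data by at most
$$N\cdot\frac{4t_k^2}{|A_k|}+n\kappa\cdot\frac32\eta_k\le1+\frac{3\kappa}{16}.$$
Since $\|\cdot\|^2_{G_\theta}\ge\|\cdot\|^2/2$, inequality (11) concludes the proof. □

Given $\tau\ge1$, call a dyadic interval $A$ *heavy* if $|A|\ge2/n$ and $e_A(h)>\tau/n$. Let $\mathcal N_\tau$ be the number of heavy intervals. They have at most $\log_2n$ different lengths.

Start from $[0,1]$, and bisect heavy intervals until none is left in the partition. The result has at most $1+\mathcal N_\tau$ intervals. Since $e_A(h)\le24|A|$ for every $A$, each of them has $e_A(h)\le\max(\tau,48)/n$. Thus
$$\pi_{n,N}(h)\le C\tau\,(1+\mathcal N_\tau)/n.\tag{12}$$

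Take $\tau=1$. Discard the heavy intervals with $5A\not\subset[0,1]$; there are at most four of each length. Among the rest, select a shortest interval $A$, delete every $A'$ such that $5A'$ overlaps $5A$, and repeat.

A deleted $A'$ is at least as long as $A$, so its centre is within $5|A'|$ of the centre of $A$. Each step therefore deletes at most eleven intervals of each length. If $K$ intervals are selected in all, then $\mathcal N_1\le(11K+4)\log_2n$. Lemma 12 gives $K\le Cn\,r_{n,N}(h)$, and (12) completes the proof. □

### 5.5. Proof of Proposition 2

We first record two bounds. For the intervals of a regular partition, almost every point belongs to at most three of the $A^*$. Hence
$$\sum_{|A|=2^{-l}}e_A(h)\le6\,\omega\big(h,(2^lN)^{-1/2}\big)^2.\tag{13}$$
Rounding $K$ down to a power of two gives, for every real $K\in[1,n]$,
$$\pi_{n,N}(h)\le24\,\omega\big(h,(KN)^{-1/2}\big)^2+K/n.\tag{14}$$

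Next, let $\gamma,p>0$. Suppose that $e_A(h)\le s_A^{2\gamma}b_A^{2/p}$, where $\sum_{|A|=2^{-l}}b_A\le C$ for each $l$. For $\tau=1$, the number of heavy intervals of length $2^{-l}$ is then at most $\min\{2^l,\,C(nN^{-\gamma}2^{-l\gamma})^{p/2}\}$. Summing the two geometric series and using (12), we get
$$\pi_{n,N}(h)\le\frac Cn\Big(1+(nN^{-\gamma})^{1/(\gamma+2/p)}\Big).\tag{15}$$

Since $r_{n,N}\le C\pi_{n,N}$, it suffices in each case to bound $\pi_{n,N}$ from above and $r_{n,N}+1/n$ from below.

*(a)* We have $\omega(h,s)\le a\min(2,2\pi ks)$. Apply (14) with $K=1$ if $\rho=a^2$, and with $K=\max(1,n\rho)$ otherwise.

For the lower bound, put $K=\lfloor n\rho\rfloor\le\min(n,k)$. We may assume $K\ge5$. Choose $\lfloor K/5\rfloor$ intervals of length $1/K$ as in Lemma 12. For each of them and for $t\le s_A$,
$$D_A(t)=4a^2\sin^2(\pi kt)\int_{u,\,u+t\in A^*}\sin^2\big(2\pi k(u+t/2)\big)du\ge\frac{2a^2}K\sin^2(\pi kt),$$
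because the range of integration has length at least $2/K\ge2/k$. So
$$e_A(h)\ge\frac{ca^2}K\min\Big(1,\frac{k^2}{KN}\Big)\ge\frac cn,$$
and Lemma 12 gives $r_{n,N}(h)\ge cK/n$.

*(b)* For the upper bound, apply (14) with $K=\max(1,n\rho)$. For the lower bound, apply (a) to
$$h=ck^{-\alpha}\cos(2\pi k\,\cdot),\qquad k=\big\lceil(nN)^{1/(2\alpha+2)}\big\rceil.\tag{16}$$

*(c)* Let $b_A$ be the variation of $h$ on $A^*$. Then $D_A(t)\le tb_A^2$, so (15) applies with $\gamma=1/2$ and $p=1$.

For the lower bound, let $K=\lfloor n^{2/5}N^{-1/5}\rfloor$, which we may assume to be at least five. Choose intervals as in (a), and let $h$ be a staircase with a jump $c/K$ at each of their centres. Each interval has $e_A(h)=c^2K^{-5/2}N^{-1/2}\ge c^2/n$, and Lemma 12 applies. □

### 5.6. Proof of Proposition 5

The idea is to record the fine structure of $h$ in the position of a jump, where an unknown $G$ erases it.

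Let $D=\lfloor(\log_2n)/4\rfloor$, and cut $[0,1/4]$ into equal intervals $E_1,\dots,E_D$. For $\theta\in\{0,1\}^D$, let $j(\theta)<n^{1/4}$ be the integer with binary digits $\theta$. Put
$$t_\theta=\tfrac12+j(\theta)n^{-3/4},\qquad b_\theta=\sqrt{D/n}\sum_l\theta_l\mathbf 1_{E_l},\qquad h_\theta=b_\theta+\tfrac12\mathbf 1_{(t_\theta,1]},$$
and let $\mathcal H_n=\{h_\theta\}$.

*Known design.* Two distinct profiles differ by $1/2$ on an interval of length at least $n^{-3/4}$. The Hellinger affinity of the corresponding samples of size $\lceil n/2\rceil$ is thus at most $e^{-cn^{1/4}}$. Maximum likelihood therefore errs with probability at most $n^{1/4}e^{-cn^{1/4}}\le C/n$.

*Known profile.* Estimate $b_\theta\circ G$ by $b_\theta\circ\hat G_n$, where $\hat G_n$ is the empirical distribution function. By the Dvoretzky–Kiefer–Wolfowitz inequality, the risk is at most
$$(D/n)\cdot2(D+1)\,\mathbb E\|\hat G_n-G\|_\infty\le CD^2n^{-3/2}.$$

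For the jump, sort the data by design point, and let $\hat k\in\{0,\dots,n\}$ minimize $\sum_{i\le k}(Y_{(i)}-1/4)$. Let $k_0=\#\{i\le n:U_i\le t_\theta\}$. For large $n$, the conditional means of the summands are at most $-1/8$ up to $k_0$, and equal to $1/4$ after it. So, given the design, $\hat k=k_0+j$ has probability at most $e^{-|j|/128}$.

Put $X_{(0)}=-\infty$ and $U_{(0)}=0$. The estimator $\frac12\mathbf 1_{x>X_{(\hat k)}}$ of the jump part has loss $|U_{(\hat k)}-t_\theta|/4$. Wrapping $[0,1]$ into a circle and counting uniform spacings from $t_\theta$ gives
$$\mathbb E\big[|U_{(k_0+j)}-t_\theta|\,\mathbf 1_{0\le k_0+j\le n}\big]\le\frac{|j|+1}{n+1}.$$
Summing over $j$ yields $r_{n,n}(h_\theta)\le C/n$.

*Neither known.* Let $G_\theta$ interpolate linearly the points $(0,0)$, $(1/4,1/4)$, $(1/2,t_\theta)$ and $(1,1)$. Its density is $1+O(n^{-1/2})$, and $h_\theta\circ G_\theta=b_\theta+\frac12\mathbf 1_{(1/2,1]}$. Each coordinate of $\theta$ contributes a function of squared norm $1/(4n)$, and changing it changes the law of the data by a bounded KL divergence. By (11), $\mathcal R_{n,n}(\mathcal H_n)\ge cD/n$. □

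### 5.7. Proofs of Corollary 2, Proposition 6 and Theorem 7

**Proof of Corollary 2.** It suffices to show that $\pi_{n,n}(h)\le Cn^{-\zeta}$ on the ball, for some $\zeta>2\alpha/(2\alpha+1)$. We use the standard embeddings of Besov spaces on an interval [18]. In particular, we may assume $p\le2$.

If $\alpha>1$, the ball is bounded in $B^{\alpha-1/2}_{2,\infty}$. Choose $\beta$ with $\alpha/(\alpha+1)<\beta<\min(1,\alpha-1/2)$. Proposition 2(b) gives $\zeta=2\beta/(\beta+1)>2\alpha/(2\alpha+1)$.

If $\alpha\le1$, take $\beta<\alpha$ with $\gamma=\beta-1/p+1/2>0$. The ball is bounded in $B^\beta_{p,p}$, whose seminorm on an interval $E$ is given by
$$[h]_E^p=\iint_{E^2}\frac{|h(u)-h(v)|^p}{|u-v|^{1+\beta p}}\,du\,dv.$$
The embedding $B^\beta_{p,p}\subset B^\gamma_{2,\infty}$, applied to $h-\int h$, gives $\omega(h,t)\le Ct^\gamma[h]_{[0,1]}$. This inequality is invariant under rescaling of the interval, so $D_A(t)\le Ct^{2\gamma}[h]_{A^*}^2$. Thus (15) applies with $b_A=C[h]^p_{A^*}$, and
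$$n\,\pi_{n,n}(h)\le Cn^{(1-\gamma)/(\gamma+2/p)}.$$
The identity $(1-\gamma)(2\beta+1)=\gamma+2/p-2\beta\gamma$ shows that this exponent is strictly less than $1/(2\alpha+1)$ at $\beta=\alpha$. By continuity, it remains so for $\beta$ close to $\alpha$. □

**Proof of Proposition 6.** We have $\omega(h,s)\le2\|h-h_D\|+s\|h_D'\|$ and $\|h_D'\|\le CD$. The first bound follows from (14) with $K=D$.

For the second, let $\beta_\lambda=\langle h,\psi_\lambda\rangle$, $\Lambda=\{\lambda:\beta_\lambda^2>1/n\}$ and $t=\sum_{\lambda\in\Lambda}\beta_\lambda\psi_\lambda$. At level $j$, the supports have size $O(2^{-j})$ and bounded overlap. Since $h$ is bounded, $|\beta_\lambda|\le C2^{-j/2}$. So the part of $t$ at level $j$ is $C2^j$-Lipschitz.

Fix $l$. For all but $C|\Lambda|$ dyadic intervals $A$ of length $2^{-l}$, the set $A^*$ meets no support of a wavelet in $\Lambda$ of level $j\ge l$. On such an $A^*$, the function $t$ is $C2^l$-Lipschitz, and
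$$e_A(t)\le C4^ls_A^2|A|\le C_0/n.$$
By (13), at most $24n\|h-t\|^2$ intervals of this length have $e_A(h-t)>1/n$.

Since $e_A(h)\le2e_A(t)+2e_A(h-t)$, the choice $\tau=2C_0+2$ gives
$$\mathcal N_\tau\le C\ln(n)\big(|\Lambda|+n\|h-t\|^2\big)=Cn\ln(n)\sum_\lambda\min(\beta_\lambda^2,1/n).$$
We conclude with (12). □

**Proof of Theorem 7.** By Carl [3], the $k$-th entropy number of the diagonal operator $(j^{-\alpha}):\ell^1\to\ell^2$ is $O(k^{-\alpha-1/2})$. So $\mathcal W_\alpha$ contains an $\varepsilon$-net for $\|\cdot\|$ whose cardinality has logarithm at most $C\varepsilon^{-2/(2\alpha+1)}$. Every $h\in\mathcal W_\alpha$ also satisfies $\omega(h,s)\le Cs^\alpha$.

Apply Proposition 3 to this net, with uniform weights and $\varepsilon^2=n^{-(2\alpha+1)/(2\alpha+2)}$. With Proposition 2(b), this gives the upper bound on $\mathcal R_{n,N}$. Letting $N\to\infty$ gives the upper bound on $\mathcal R^0_n$.

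For the lower bounds, let $D=\lceil n^{1/(2\alpha+2)}\rceil$. For small $c$, the profiles $cn^{-1/2}\sum_{j\le D}\theta_j\varphi_j$, $\theta\in\{0,1\}^D$, belong to $\mathcal W_\alpha$. By (11),
$$\mathcal R_{n,N}(\mathcal W_\alpha)\ge\mathcal R_n^0(\mathcal W_\alpha)\ge cD/n.$$
The profile (16) also belongs to $\mathcal W_\alpha$ for small $c$. Hence $\mathcal R_{n,N}(\mathcal W_\alpha)+1/n\ge c(nN)^{-\alpha/(\alpha+1)}$, and the term $1/n$ is absorbed by the previous bound. □

### 5.8. Proof of Proposition 8

By Proposition 9, it suffices to bound the two terms on the right of (5).

Let $V$ be the sample with ranks $R$ and with order statistics drawn independently from $\mu$. The density of $\mathcal L(O|R)$ with respect to $\mu$ is $\prod_ig(U_i)\big/\mathbb E[\prod_ig(V_i)\,|\,R]$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(O|R),\mu\big)\le(N+1)\,\mathbb E\big[\ln g(U_1)-\ln g(V_1)\big].$$
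Condition on $U_1=u$. In coordinate $l$, the rank $R_{1,l}$ is one plus a binomial $(N,u_l)$ variable. Given this rank, $V_{1,l}$ has the law $\mathrm{Beta}(R_{1,l},N+2-R_{1,l})$. So $V_{1,l}-u_l$ has conditional mean $(1-2u_l)/(N+2)$ and conditional second moment $O(1/N)$. By Taylor's formula, the right side above is at most $C$.

For the second term, apply Lemma 11 in each coordinate, with the regular partition into $K\le n$ dyadic intervals. By (7) and (8),
$$\mathbb E|U_{1,l}-Z_{1,l}|^{2\alpha}\le C(KN)^{-\alpha}+CK/N.$$
Lemma 10 then gives $I(O;Y^{n+1}|R)\le CK+Cn(KN)^{-\alpha}$. It remains to choose $K$ of order $\max\{1,(nN^{-\alpha})^{1/(\alpha+1)}\}$. □
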